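# The Cost of Accurate Upper Bounds for the Optimistic Competitive Location and Capacity Choice Problem with Multiple Demand Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the bilevel model of Beresnev and Melnikov in which the Leader selects facilities among $m$ sites, together with their capacities, before one of $l$ demand scenarios occurs. The Follower's ties are resolved optimistically. This problem is known to reduce to maximizing a pseudo-Boolean function of $m$ variables. We show that, under the Strong Exponential Time Hypothesis (SETH), even one value of this function cannot be computed in time $2^{(1/4-\delta)m^2}$ times a polynomial, for any $\delta>0$. The same holds for upper bounds within a finite factor of the optimum. For $l$ polynomial in $m$, we give an exact algorithm with the matching exponent $(1/4+o(1))m^2$. For such $l$ and regularly growing $b$ with $\log m\ll b\le m/2$, the optimal exponent under SETH for an upper bound with error $2^{-b}$ of the market volume is $(1+o(1))\,b(m-b)$. We also prove, with no hypothesis, that estimating problems which treat the scenarios separately may need $(l-1)(m-O(\log m))$ Boolean variables to come within a finite factor of the optimum.

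Keywords: *competitive facility location, bilevel programming, upper bound, exponential time hypothesis*

## INTRODUCTION

In competitive location models of Stackelberg type, a Leader and then a Follower open facilities at some of $m$ sites, and the consumers are divided according to their preference orders. Beresnev and Melnikov [1] added two features to this scheme. The consumers are described by one of several scenarios, revealed between the two moves. The Leader also pays for capacity and has to install it before the scenario is known.

Two results are obtained in [1] for the optimistic version of this model. First, it is reduced to maximizing a pseudo-Boolean function $f(x)$ of $m$ variables, just as the earlier models of the family were. Second, $f$ is bounded from above by an *estimating problem*, a mixed-integer program (MIP) with at most $m$ Boolean variables. Later papers develop cut generation for the basic model [2] and for a model with uncertain demand [3]. We ask how much computation an accurate bound requires, whatever its construction.

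The closest complexity result is due to Mel'nikov [4], who proved the basic model $\Sigma_2^P$-hard. For another sequential location model, a constraint generation algorithm is known to need exponentially many iterations [15]. Results of this kind do not reach beyond single-exponential time, since the basic model is solved by inspecting the $3^m$ ways of distributing the sites between the two parties. Superexponential lower bounds are known for general two-stage integer programs [11], but they use integer variables and constraint matrices that are not available in the location model.

In this article we show that the model of [1] is much harder than its predecessors: one value of $f$ can encode a satisfiability problem with about $m^2/4$ variables. For polynomially many scenarios we match this bound by an algorithm, and so determine under SETH both the exponent of the problem and the trade-off between time and accuracy. The hardness comes neither from choosing the sites nor from solving the Follower's problem, as both are trivial in our instances. It requires scenarios, capacity costs, and Follower's ties together. If any one of them is absent, $3^m$ polynomial-time steps suffice.

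Several of our tools are borrowed. Helly's theorem is applied as in scenario optimization [6]. The passage between polynomials and location problems goes back to Hammer [8], and the counter in Section 3 is Berger's code [5]. Many Boolean values are stored in one first-stage variable also in [11, 14]. Excluding one region of space per constraint resembles the hardness proof for covering by boxes in [7]. The counting of convex pieces in Section 5 is standard in MIP representability [13].

Section 1 recalls the model, and Section 2 gives the algorithms. Section 3 constructs scenarios that test the Leader's capacities. They yield the lower bounds on time in Section 4 and the unconditional bound in Section 5.

## 1. MATHEMATICAL MODEL

We keep the notation of [1]. All data are nonnegative rationals, and logarithms are binary.

*Sets:* $I$ consists of $m$ sites and $S$ of $l$ scenarios. The disjoint sets $J_s$, $s\in S$, contain the consumers of the scenarios. Consumer $j$ has a linear preference order $\succcurlyeq_j$ on $I$.

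*Parameters:* $f_i$ and $g_i$ are the opening costs of the Leader and the Follower, and $p_{ij}$ and $q_{ij}$ are their incomes from serving $j$ at $i$. A unit of the Leader's capacity at $i$ costs $c_i$, and serving $j$ there takes $a_{ij}$ units.

*Variables:* $x_i,z_i^s\in\{0,1\}$ mark the facilities of the two parties, $v_i\ge0$ are the capacities, and $x_{ij}\in[0,1]$, $z_{ij}\in\{0,1\}$ describe the service.

With $i\in I$, $s\in S$, and $j\in J_s$ in all constraints, the problem is

$$\max\Big(-\sum_i(f_ix_i+c_iv_i)+\min_s\sum_{j\in J_s}\sum_i p_{ij}x_{ij}\Big),\tag{1}$$

$$z_i^s+\sum_{i':\,i\succcurlyeq_j i'}x_{i'j}\le1,\qquad x_{ij}\le x_i,\qquad \sum_{j\in J_s}a_{ij}x_{ij}\le v_i,\tag{2}$$

where $(z_i^s),(z_{ij})$ is an optimal solution of

$$\max\sum_s\Big(-\sum_i g_iz_i^s+\sum_{j\in J_s}\sum_i q_{ij}z_{ij}\Big),\tag{3}$$

$$x_i+\sum_{i':\,i\succcurlyeq_j i'}z_{i'j}\le1,\qquad x_i+z_i^s\le1,\qquad z_{ij}\le z_i^s.\tag{4}$$

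The problem is *optimistic*: the maximum in (1) is also taken over the optimal solutions of (3), (4). Let $f(x)$ be the optimum for fixed $x=(x_i)$, and let $f^*=\max_xf(x)$. Note that $f^*\ge f(0)=0$.

Problem (3), (4) splits by scenarios. Let $\mathcal Z_s(x)$ be the family of sets $\{i: z_i^s=1\}$ occurring in its optimal solutions. For $Z\in\mathcal Z_s(x)$, let $R_s(x,Z,v)$ be the largest income of the Leader in scenario $s$ subject to (2). It is the value of a linear program, and it is concave and nondecreasing in $v$. Writing $cv=\sum_ic_iv_i$, we have

$$f(x)=\max_{v\ge0}\min_s\Pi_s(x,v)-\sum_if_ix_i,\qquad \Pi_s(x,v)=\max_{Z\in\mathcal Z_s(x)}R_s(x,Z,v)-cv.\tag{5}$$

We always take $v_i=0$ when $x_i=0$.

The worst-case income does not exceed the *market volume* $M=\min_s\sum_{j\in J_s}\max_ip_{ij}$. We call $B$ an *upper bound of precision $b$* if

$$f^*\le B\le f^*+2^{-b}M.$$

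The length of the input is denoted by $\Lambda$, and $O^*(\cdot)$ hides a polynomial in $\Lambda$.

## 2. COMPUTING THE OPTIMUM AND UPPER BOUNDS

Fix a vector $x$ with $r\ge1$ open sites. Each family $\mathcal Z_s(x)$ can be listed by inspecting the $2^{m-r}$ subsets of the remaining sites. Hence $\min_s\Pi_s(x,v)$ can be evaluated at a given $v$ in time $O^*(2^{m-r})$. What remains is to find a short list of candidates for $v$. Capacities above $\bar v=\max_i\sum_ja_{ij}$ are never needed.

**Lemma 1.** *Let $\kappa=\min\{l,r+1\}$. The value $f(x)$ can be computed in time $O^*\big(\binom l\kappa2^{\kappa(m-r)+m}\big)$.*

*Proof.* Consider the convex polytopes

$$K(s,Z)=\{(v,\rho)\in[0,\bar v]^r\times[0,M]:\ \rho\le R_s(x,Z,v)\}.$$

By (5), we have to maximize $\rho-cv$ over the compact set $\bigcap_s\bigcup_{Z\in\mathcal Z_s(x)}K(s,Z)$. Order $\mathbb R^{r+1}$ lexicographically by $(\rho-cv,v)$, and let $\omega$ be the greatest point of this set. For each $s$, choose $Z_s$ with $\omega\in K(s,Z_s)$.

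The set $G$ of points strictly greater than $\omega$ is convex and does not meet $\bigcap_sK(s,Z_s)$. By Helly's theorem in $\mathbb R^{r+1}$, some subfamily of at most $r+2$ of these $l+1$ convex sets has empty intersection. The subfamily includes $G$, because all $K(s,Z_s)$ contain the origin. Thus $\omega$ is the greatest point of $\bigcap_{s\in S'}K(s,Z_s)$ for some $S'$ with $|S'|\le r+1$, and we may enlarge $S'$ to size $\kappa$.

Enumerate all sets $S'$ of size $\kappa$ and all choices of $Z_s\in\mathcal Z_s(x)$, $s\in S'$. For each choice, find the greatest point $(v,\rho)$ of the intersection by solving $r+1$ linear programs, and evaluate $\min_{s\in S}\Pi_s(x,v)$. Every candidate $v$ is feasible in (5), and one of them is optimal. □

**Lemma 2.** *For an integer $b\ge1$, a number between $f(x)$ and $f(x)+2^{-b}M$ can be computed in time $O^*(b^{O(1)}2^{br+O(m)})$.*

*Proof.* If $M=0$, then $v=0$ is optimal, so let $M>0$. Comparison with $v=0$ shows that an optimal $v$ satisfies $cv\le M$. At the open sites with $c_i=0$, put $v_i=\bar v$. At the other open sites, round $c_iv_i$ up to a multiple of $2^{-b}M/r$. No income decreases, and the cost grows by at most $2^{-b}M$.

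The multipliers are nonnegative integers with sum at most $(2^b+1)r$. The number of such vectors is at most $\binom{(2^b+2)r}{r}\le2^{(b+3)r}$. Evaluate the Leader's profit at all of them and add $2^{-b}M$ to the best value. □

**Theorem 1.** (a) *The optimum $f^*$ can be computed in time*

$$O^*\big(2^{O(m)}\min\{2^{m^2/4}\,l^{m+1},\ 2^{lm}\}\big).$$

(b) *For an integer $1\le b\le m/2$, an upper bound of precision $b$ can be computed in time $O^*(2^{b(m-b)+O(m)}\,l^{m+1})$.*

*Proof.* For (a), apply Lemma 1 to every $x\ne0$. On the one hand, $\binom l\kappa\le l^{m+1}$ and $\kappa(m-r)\le r(m-r)+m\le m^2/4+m$. On the other hand, $\binom l\kappa2^{\kappa(m-r)}\le2^l2^{l(m-1)}$.

For (b), use Lemma 2 if $r\le m-b$. Otherwise $r>m-b\ge m/2$, so $r(m-r)\le b(m-b)$, and we use Lemma 1. Return the largest of the numbers obtained and $f(0)=0$. □

**Remark.** Time $O^*(3^m)$ suffices in each of three cases. If $l=1$, solve one linear program for each pair $(x,Z)$. If all $c_i=0$, install capacity $\bar v$ at every open site. If all families $\mathcal Z_s(x)$ are singletons, find them and solve one linear program for each $x$.

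## 3. SCENARIOS THAT TEST THE CAPACITIES

Fix integers $r,k,V\ge1$ and $d\ge0$. The Leader will use the sites $I_1=\{0,1,\dots,r\}$. For $A\subseteq I_1$, write $v(A)=\sum_{i\in A}v_i$.

A *test* is a triple $\tau=(A,\alpha,\beta)$ with $A\subseteq I_1$ and $0\le\alpha\le\beta\le V$. Putting $e=v(I_1)-V$, we define the *loss* of $v$ on this test by

$$\Delta(v,\tau)=\max\{\,|e|,\ \ 2(\alpha-v(A))+e,\ \ 2(v(A)-\beta)-e\,\}.\tag{6}$$

The loss is zero exactly when $v(I_1)=V$ and $\alpha\le v(A)\le\beta$. Averaging the first term of (6) with each of the others gives

$$\Delta(v,\tau)\ge\operatorname{dist}\big(v(A),[\alpha,\beta]\big).\tag{7}$$

Each scenario will be specified by $k$ *options*. Option $\lambda$ consists of a set $A_\lambda\subseteq I_1$, integers $0\le\alpha_\lambda\le\beta_\lambda$, and nonnegative integer weights $w_\lambda=(w_{\lambda1},\dots,w_{\lambda d})$. We require

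$$\beta_\lambda+dW_\lambda\le V,\tag{8}$$

where $W_\lambda$ is the largest weight (zero if $d=0$). The tests of the scenario are

$$\mathcal T_s=\{(A_\lambda,\ \alpha_\lambda+w_\lambda\xi,\ \beta_\lambda+w_\lambda\xi):\ 1\le\lambda\le k,\ \xi\in\{0,1\}^d\}.$$

We say that $v$ *passes* scenario $s$ if it has zero loss on some test in $\mathcal T_s$. We now turn a list of such specifications into an instance of (1)–(4). The construction takes polynomial time.

*Sites.* Let $d'=\lceil\log(d+1)\rceil$ and $I=I_1\cup H$, where $H$ consists of $d$ digit sites, $d'$ counter sites, and $k$ selector sites. Thus

$$m=r+1+d+d'+k.\tag{9}$$

Put $c_i=1$ for all $i$, and put $f_i=0$, $g_i=1$ for $i\in I_1$. For $h\in H$, let $f_h$ exceed the sum of all incomes $p_{ij}$ defined below.

Given $Z\subseteq H$, let $\xi_t$ $(1\le t\le d)$, $\eta_u$ $(0\le u<d')$, and $\theta_\lambda$ $(1\le\lambda\le k)$ be the indicators that the corresponding digit, counter, and selector sites are **not** in $Z$. Call $Z$ *balanced* if

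$$\sum_t\xi_t+\sum_u2^u\eta_u=d,\qquad\sum_\lambda\theta_\lambda=1.\tag{10}$$

For each $\xi\in\{0,1\}^d$ and each $\lambda$, exactly one balanced set has these digits and $\theta_\lambda=1$. So the balanced sets index the tests of every scenario.

*The Follower's consumers.* Let $Q$ be the sum of the squared residuals of the two equations (10). Express it in the indicators $z_h$ of $Z$. The coefficient $Q_{hh'}$ of each product $z_hz_{h'}$, $h\ne h'$, is nonnegative. Since $-z_hz_{h'}=\max\{z_h,z_{h'}\}-z_h-z_{h'}$, there are integers $\gamma_h$ with

$$-Q=\mathrm{const}+\sum_{\{h,h'\}}Q_{hh'}\max\{z_h,z_{h'}\}+\sum_h\gamma_hz_h.\tag{11}$$

Put $g_h=\max\{-\gamma_h,0\}$. In every scenario, create for each pair $\{h,h'\}$ a consumer with $q_{hj}=q_{h'j}=Q_{hh'}$, and for each $h$ a consumer with $q_{hj}=\max\{\gamma_h,0\}$. Their other parameters are zero. They all rank $H$ above $I_1$.

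*The Leader's consumers.* For each option of a scenario, form three polynomials, each with a *service set*:

$$
\begin{array}{ll}
\theta_\lambda\big(\alpha_\lambda+\sum_tw_{\lambda t}\xi_t\big)&\text{with }A_\lambda,\\[3pt]
\theta_\lambda(\beta_\lambda-\alpha_\lambda)&\text{with }I_1,\\[3pt]
\theta_\lambda\big(V-\beta_\lambda-dW_\lambda+\sum_t(W_\lambda-w_{\lambda t})\xi_t+W_\lambda\sum_u2^u\eta_u\big)&\text{with }I_1\setminus A_\lambda.
\end{array}\tag{12}
$$

If $k=1$, omit the factor $\theta_1$, which equals 1 on all balanced sets. By (8), all coefficients are nonnegative.

For each monomial with coefficient $\mu>0$, create a consumer $j$ with $a_{ij}=\mu$ and $q_{ij}=0$ for all $i$. Put $p_{ij}=2\mu$ on the service set and $p_{ij}=0$ elsewhere. This consumer ranks first the sites whose variables occur in the monomial, then $I_1$, and then the rest of $H$.

The coefficients in (12) sum to $V+W_\lambda(2^{d'}-1)\le V+2dW_\lambda\le3V$. Therefore,

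$$M\le6kV.\tag{13}$$

Let $x^\circ$ be the indicator vector of $I_1$.

**Lemma 3.** *In the constructed instance, $f^*=f(x^\circ)$, and for all $s$ and $v$*

$$\Pi_s(x^\circ,v)=V-\min_{\tau\in\mathcal T_s}\Delta(v,\tau).$$

*Proof.* Opening a site of $H$ gives the Leader a negative profit, so suppose that $x$ is supported on $I_1$. The Follower does not open sites of $I_1$, since they cost 1 and bring no income. The Leader's sites do not prevent any site of $H$ from serving the Follower's consumers. By (11), the Follower's profit from $Z\subseteq H$ equals $-Q$ plus a constant. Hence $\mathcal Z_s(x)$ is the family of balanced sets, independently of $x$. As $f_i=0$ on $I_1$, it follows that $f(x)\le f(x^\circ)$.

Take $x=x^\circ$ and a balanced set $Z$ with test $\tau=(A,\alpha,\beta)$. By (2), the Leader can serve the consumer of a monomial exactly when that monomial equals 1, and can then use any site of $I_1$. By (10) and (12), the available demand consists of $\alpha$ units with service set $A$, $\beta-\alpha$ units with service set $I_1$, and $V-\beta$ units with service set $I_1\setminus A$.

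Each unit served from its service set brings income 2. Regard $A$ and $I_1\setminus A$ as two suppliers. By the max-flow min-cut theorem,

$$R_s(x^\circ,Z,v)=2\min\{V,\ \ v(I_1),\ \ v(A)+V-\alpha,\ \ v(I_1\setminus A)+\beta\}.$$

After subtracting $cv=V+e$, the four expressions become $V-e$, $V+e$, $V-2(\alpha-v(A))-e$, and $V-2(v(A)-\beta)+e$. Their minimum is $V-\Delta(v,\tau)$. Maximizing over $Z$ gives the formula. □

**Corollary 1.** *We have $f^*\le V$, with equality if and only if some $v$ passes all scenarios.*

An instance is *planar* if the sites and consumers can be placed in the Euclidean plane so that each consumer ranks the sites by distance.

**Lemma 4.** *If $k=1$ or $d=0$, the instance can be made planar.*

*Proof.* In both cases each monomial of (12) contains at most one variable. Take equally spaced unit vectors $n_h$, $h\in H$, within $30^\circ$ of $(0,1)$. Put site $h$ at $(2-\varepsilon)n_h$, and put the sites of $I_1$ within distance $\varepsilon/2$ of the origin. Here $\varepsilon$ is a small constant multiple of $m^{-2}$.

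From the point $n_h$, the distance to $h$ is $1-\varepsilon$, and the distances to the sites of $I_1$ lie in $[1-\varepsilon/2,1+\varepsilon/2]$. The distance to any other $h'\in H$ is at least $|2n_{h'}-n_h|-\varepsilon\ge1+\Omega(m^{-2})-\varepsilon>1+\varepsilon/2$. So this point suits the consumers whose monomial contains the variable of $h$.

Place the consumers of constant monomials at the origin. Place the Follower's consumers at $(0,2)$, which is within $4\sin15^\circ+\varepsilon<2-\varepsilon/2$ of every site of $H$. All required comparisons are strict, so a small perturbation makes the coordinates rational and removes the remaining ties. □

To pass from additive gaps to ratios, define the *shifted instance*. Set $f_0=V-1/2$ and add one more scenario with a single consumer $j$. This consumer ranks site 0 first and has $p_{0j}=2V$, $a_{0j}=1$, and all other parameters zero. Planarity is preserved by placing $j$ at site 0.

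**Lemma 5.** *If $f^*\le V-1/2$ before the shift, then $f^*=0$ after it. If some $v$ with $v_0\ge1$ passes all original scenarios, then $f(x^\circ)\ge1/2$ after the shift.*

*Proof.* If $x_0=0$, the new scenario brings no income, so $f(x)\le0$. If $x_0=1$, the shift decreases $f(x)$ by at least $V-1/2$. This gives the first claim. In the second case $cv=V$, and $\Pi_s(x^\circ,v)=V$ in all scenarios, including the new one. □

## 4. LOWER BOUNDS ON THE RUNNING TIME

We use SETH [9] in the following form, which is equivalent to the usual one by the sparsification lemma [10]. For every $\varepsilon>0$ there are $k$ and $C$ such that satisfiability of $k$-CNF formulas with $N$ variables and at most $CN$ clauses cannot be decided in time $O(2^{(1-\varepsilon)N})$.

Take such a formula, repeating literals so that each clause has exactly $k$ of them. Choose $r,d\ge1$ with $rd\ge N$. After adding unused variables, denote the variables by $y_{it}$, $1\le i\le r$, $1\le t\le d$. The capacity $v_i$ is meant to have the binary digits $y_{i1},\dots,y_{id}$. Let $V=m2^d$, with $m$ given by (9).

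Create one scenario for each clause and one option for each of its literals. For the literal "$y_{it}=\sigma$", where $\sigma\in\{0,1\}$, the option is

$$A=\{i\},\qquad\alpha=\beta=\sigma2^{t-1},\qquad w_t=0,\qquad w_{t'}=2^{t'-1}\quad(t'\ne t).$$

Condition (8) holds. The tests of this option are the triples $(\{i\},n,n)$, where $n$ runs over the integers in $[0,2^d)$ whose $t$th binary digit is $\sigma$.

**Lemma 6.** *If the formula is satisfiable, then some $v$ with $v_0\ge1$ passes all scenarios. Otherwise, $f^*\le V-1/2$.*

*Proof.* Given a satisfying assignment, put $v_i=\sum_ty_{it}2^{t-1}$ for $i\ge1$ and $v_0=V-\sum_{i\ge1}v_i\ge1$. In each scenario, a true literal supplies a test with zero loss.

Conversely, let $f^*>V-1/2$. By Lemma 3, there is a vector $v$ such that every scenario has a test with loss below $1/2$. For $i\ge1$, let $n_i$ be the unique integer in $[0,2^d)$ with $|v_i-n_i|<1/2$, and let $n_i=0$ if there is none. Assign to $y_{it}$ the $t$th digit of $n_i$. By (7), a test $(\{i\},n,n)$ with loss below $1/2$ has $n=n_i$, so its literal is true. Thus all clauses are satisfied. □

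Call an integer function $b(m)$ *regular* if it is computable in time polynomial in $m$ and, for all large $m$, satisfies $2\le b(m)\le m/2$ and $b(m+1)-b(m)\in\{0,1\}$.

**Theorem 2.** *Assume SETH, and let $\delta>0$. The following hold even for instances with $l\le m^3$.*

(a) *No algorithm decides whether $f^*>0$, or whether $f(x)>0$ for a given $x$, in time $O^*(2^{(1/4-\delta)m^2})$.*

(b) *Let $b=b(m)$ be regular with $b-\log m\to\infty$. No algorithm computes an upper bound of precision $b$ in time $O^*(2^{(1-\delta)(b-\log m)(m-b)})$.*

*Proof.* We may assume $\delta<1/4$. Choose $k$ and $C$ for $\varepsilon=\delta/3$. In both reductions below, $N\le m^2$ and $m=O(N)$. Hence $l\le CN+1\le m^3$ for large $N$, and $\Lambda$ is polynomial in $N$.

(a) Take $r=d=\lceil\sqrt N\rceil$, so that $m^2/4=(1+o(1))N$, and shift the instance. By Lemmas 5 and 6, $f(x^\circ)\ge1/2$ if the formula is satisfiable, and $f^*=0$ otherwise. Either algorithm would decide satisfiability in time $2^{(1-4\delta+o(1))N}$, which is a contradiction.

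(b) Put $E(m)=(b-\log m)(m-b)$. Both factors tend to infinity and, for large $m$, change by at most 1 when $m$ increases by 1. Hence $E(m)/E(m-1)\to1$. Choose the least $m$ with $E(m)\ge(1+\delta/2)N$. Then $E(m)=(1+\delta/2+o(1))N$. Set

$$d=b-\lceil\log(13km)\rceil,\qquad r=m-1-d-d'-k\ \ge\ m-b-k-1.$$

We have $rd\ge(1-o(1))E(m)\ge N$ for large $N$, so the construction applies. By (13),

$$2^{-b}M\le6km2^{d-b}\le6/13<1/2.$$

By Corollary 1 and Lemma 6, an upper bound of precision $b$ is at least $V$ exactly when the formula is satisfiable. Satisfiability would thus be decided in time $2^{(1-\delta/2+o(1))N}$, again a contradiction. □

Since $l^{m+1}=2^{O(m\log m)}$ for polynomial $l$, Theorems 1 and 2 together give

**Corollary 2.** *Assume SETH, and consider the instances with $l\le m^C$ for a fixed $C\ge3$. The optimal exponent of the running time is $(1/4+o(1))m^2$ for computing $f^*$. It is $(1+o(1))\,b(m-b)$ for computing an upper bound of precision $b$, whenever $b$ is regular and $b/\log m\to\infty$.*

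Moderate accuracy is already expensive. Taking $b=\lfloor2\log m\rfloor$ in Theorem 2 shows that, under SETH, an error of at most $M/m^2$ cannot be guaranteed in time $O^*(m^{(1-\delta)m})$.

A MIP can be solved by enumerating its Boolean variables, and a number $B$ with $f^*\le B\le Kf^*$ reveals whether $f^*>0$. So Theorem 2 also yields

**Corollary 3.** *Assume SETH, and let $\delta>0$ and $K\ge1$. No procedure running in time $O^*(2^{o(m^2)})$ can build, for every instance, a linear MIP whose optimum lies in $[f^*,Kf^*]$ and whose variables are continuous except for at most $(1/4-\delta)m^2$ Boolean ones.*

We turn to very few and very many scenarios. Here the weaker Exponential Time Hypothesis (ETH) is enough. It states that for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O^*(2^{\varepsilon N})$. The Subset Sum problem asks whether some of $N$ given positive integers sum to a given number $Y$. Under ETH, there is $\delta_0>0$ such that this problem cannot be solved in time $O^*(2^{\delta_0N})$ [10, 12].

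**Theorem 3.** *Assume ETH. There is $\delta>0$ for which the following hold even for planar instances.*

(a) *For every regular function $l(m)$, no algorithm computes $f^*$ in time $O^*(2^{\delta lm})$ on the instances with $l=l(m)$ scenarios.*

(b) *For every fixed $m\ge4$, no algorithm computes $f^*$ in time $O(\Lambda^{\delta m})$ on the instances with $m$ sites.*

*Proof.* Let $\delta=\delta_0/24$. Take an instance of Subset Sum with $N$ large. In both parts, let $V$ be $m$ times the sum of $Y$ and all the given numbers. This ensures (8) and allows $v_0$ to complete the total capacity to $V$.

(a) Choose the least $m$ with $l(m)m\ge12N$. By regularity, $lm<24N$. Put $k=1$ and $d=\lfloor m/5\rfloor$, and define $r$ by (9). For large $m$, we have $r\ge l-1$ and $(l-1)d\ge lm/12\ge N$.

Split the numbers into $l-1$ groups of size $d$, padding with zeros. For $i<l$, the option of scenario $i$ has $A=\{i\}$, $\alpha=\beta=0$, and the numbers of group $i$ as weights. The option of scenario $l$ has $A=\{1,\dots,l-1\}$, $\alpha=\beta=Y$, and zero weights.

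A vector with $v(I_1)=V$ passes all scenarios exactly when $v_1,\dots,v_{l-1}$ are subset sums of their groups and add up to $Y$. By Corollary 1, $f^*=V$ if and only if the Subset Sum instance is solvable. Finally, $\delta lm<\delta_0N$.

(b) Put $k=2$, $d=0$, and $r=m-3$. Split the numbers into $r$ nonempty groups of size at most $\lceil N/r\rceil$. Let $0=\sigma_0<\dots<\sigma_\nu$ be the subset sums of group $i$. For each $u<\nu$, create a scenario with the options $(\{i\},0,\sigma_u)$ and $(\{i\},\sigma_{u+1},\sigma_\nu)$. A vector with $v(I_1)=V$ passes these scenarios exactly when $v_i\in\{\sigma_0,\dots,\sigma_\nu\}$.

Add a scenario with both options equal to $(\{1,\dots,r\},Y,Y)$. Again, $f^*=V$ if and only if the Subset Sum instance is solvable. The length $\Lambda$ is at most $2^{N/r}$ times a polynomial in the length of that instance, and $\delta m/r\le4\delta<\delta_0$.

Both families of instances are planar by Lemma 4. □

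Thus, under ETH, the bounds $2^{O(lm)}$ for $l\le m/2$ and $\Lambda^{O(m)}$ for fixed $m$ in Theorem 1 have exponents of the right order. In particular, no running time of the form $\varphi(m)\Lambda^{O(1)}$ is possible, for any function $\varphi$.

## 5. SCENARIO-WISE ESTIMATING PROBLEMS

Fix $x$. A *scenario-wise estimating problem* has common variables $(v,\rho)$ and a separate system of convex constraints for each scenario. The system of scenario $s$ may have any number of constraints, any number of its own continuous variables, and $n_s$ Boolean variables of its own. It must be solvable whenever

$$v\ge0,\qquad0\le\rho\le\max_{Z\in\mathcal Z_s(x)}R_s(x,Z,v).$$

The value of the problem is the supremum of $\rho-cv-\sum_if_ix_i$ subject to all the systems. By (5), it is at least $f(x)$.

For fixed $x\ne0$, the estimating problem of [1, Section 3] has this form with all $n_s=0$. Indeed, each of its added inequalities concerns one scenario and follows from the Follower's optimality alone. At the other extreme, one can keep the Boolean variables $z_i^s$, relax $z_{ij}$ to $[0,1]$, and require the Follower's profit in each scenario to reach its optimal value, much as in [1, Section 2]. This gives exactly $f(x)$ with all $n_s\le m$. In the worst case, almost none of these variables can be saved.

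**Theorem 4.** *For all $l\ge3$ and $d\ge1$, there is a planar instance with $l$ scenarios, $m=d+\lceil\log(d+1)\rceil+3$ sites, and $f^*=0$ that has the following property. At the vector $x^\circ$, every scenario-wise estimating problem with $\sum_sn_s<(l-1)d$ has value at least $1/2$.*

*Proof.* Put $\nu=l-1$, $r=k=1$, and $V=6\nu m2^d$. For $s=0,\dots,\nu-1$, take the option

$$A=\{1\},\qquad\alpha=3s+2,\qquad\beta=3(\nu+s)-2,\qquad w_t=3\nu2^{t-1}.$$

It satisfies (8), and its tests require $v_1$ to lie in one of the intervals

$$T_{s,u}=\big[\,3(\nu u+s)+2,\ \ 3(\nu(u+1)+s)-2\,\big],\qquad0\le u<2^d.$$

Every real $v_1$ is within $3/2$ of a number $3(\nu u+s)$ with integers $u$ and $0\le s<\nu$. That number is at distance at least 2 from all intervals of scenario $s$. By (7) and Lemma 3, $f^*\le V-1/2$. Now shift the instance. It has $l$ scenarios, is planar by Lemma 4, and has $f^*=0$ by Lemma 5.

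If $\sum_sn_s<\nu d$, then $n_s<d$ for some original scenario $s$. For each $u$, take the point $(v_0,v_1,\rho)=(V-\omega_u,\omega_u,2V)$, where $\omega_u$ is the left end of $T_{s,u}$. By Lemma 3, the system of scenario $s$ is solvable at each of these $2^d$ points. Two of them, with indices $u<u'$, therefore admit the same values of the Boolean variables. By convexity, the system is also solvable at

$$(V-\omega,\ \omega,\ 2V),\qquad\omega=3(\nu(u+1)+s)\in(\omega_u,\omega_{u'}).$$

For the other original scenarios, $\omega\in T_{s',u}$ when $s'>s$, and $\omega\in T_{s',u+1}$ when $s'<s$. So their systems are solvable at this point. The same holds for the added scenario, since $V-\omega\ge1$. The objective value at this point is $2V-V-(V-1/2)=1/2$. □

## CONCLUSION

The pseudo-Boolean representation of the optimistic location and capacity choice problem has only $m$ variables, but evaluating it can be as hard as a search over about $m^2/4$ bits. Half of the sites store these bits in their capacities, and the Follower's equally profitable responses on the other half let each scenario check one clause. For polynomially many scenarios, Helly's theorem shows that this exponent cannot be exceeded. Under SETH, the same construction determines how the cost of an upper bound grows with its precision. Without any hypothesis, a scenario-wise estimating problem may have to keep almost as many Boolean variables as the Follower has location variables.

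Three questions remain open. The constant $1/4$ is proved for general preference orders, while for planar instances we obtain only an exponent of order $m^2$. The constants in Theorem 3 are not determined. Finally, Theorem 2 leaves open whether an error of order $M/m$ can be guaranteed in time $O^*(2^{O(m)})$, which Lemma 2 achieves when the error is a fixed fraction of $M$.
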